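# Learning from Label Proportions without Over-Smoothing: Convex Losses Fail and the Count Loss Recovers the Supervised Classifier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In learning from label proportions (LLP), an instance-level classifier is trained from bags whose label counts are the only supervision. Proportion matching tends to give all instances in a bag the same prediction, whereas the Poisson-binomial count loss often keeps its accuracy as bags grow. Existing guarantees do not explain this difference. We prove it for overparameterized linear classifiers on Gaussian mixtures, and show that the failure extends to every loss that is convex in the logits. On the same data, gradient flow on the unmodified count loss recovers every hidden label and converges to the max-margin classifier of the fully labeled sample. The separation is exponential. Polylogarithmically many bags suffice for the count loss, while proportion matching and all convex losses remain at chance level unless they are given polynomially many.

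## 1 INTRODUCTION

In learning from label proportions (LLP), training instances come in bags, and only the fraction of each class in each bag is revealed (Quadrianto et al., 2009; Yu et al., 2014). The aim is still to classify single instances.

Three kinds of losses are common. *Proportion matching* (PM) fits the mean prediction of a bag to its label proportion. *Debiased losses* estimate the instance-level risk, and some have nearly optimal worst-case sample complexity (Busa-Fekete et al., 2025; Applebaum et al., 2025). The *count loss* is the negative log-probability of the observed count (Shukla et al., 2023). It is the cross-entropy form of the proportional value classification (PVC) of Ma et al. (2026a).

Ma et al. (2026a) reported a large gap between these approaches. When the bag size on Kuzushiji-MNIST grows from 4 to 128, the accuracy of PM falls from 93% to 28%, while that of PVC stays above 96%. They attributed the gap to *over-smoothing*: PM can be minimized by predicting the bag proportion for every instance.

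Their theory shows that the population minimizer of PVC has outputs in $\{0,1\}$ when labels are deterministic. It leaves open whether training assigns those outputs to the right instances. It also does not separate the two losses, because the true posterior minimizes the population PM risk as well. An explanation must therefore involve finite samples and the training dynamics. This is delicate, since an overparameterized model can drive the count loss to zero with any of the exponentially many labelings that agree with the counts.

We give such an explanation in a high-dimensional Gaussian mixture model. Our contributions are the following:

- We prove a barrier for all losses that are convex in the logits. The number of bags they need has a lower bound that does not decrease with the bag size (Theorem 1).
- We prove that PM collapses to the bag proportions, and we compute its test error (Theorem 2).
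- We prove that gradient flow on the count loss, started at zero and with no regularization, recovers all hidden labels and the fully supervised classifier (Theorem 3). It needs exponentially fewer bags than the other losses, and this number is optimal up to logarithmic factors (Section 3.3).

## 2 PRELIMINARY

**Learning from label proportions.** There are $N=nm$ instances $x_j$ with hidden labels $y_j\in\{\pm1\}$. A fixed partition divides their indices into $n$ bags $B_1,\dots,B_n$ of size $m$. The learner sees the instances and the counts $S_i=|\{j\in B_i:y_j=1\}|$, or equivalently the proportions $\alpha_i=S_i/m$. A linear classifier $w$ has logits $\theta_j=\langle w,x_j\rangle$ and predictions $f_j=\sigma(\theta_j)$, where $\sigma$ is the sigmoid function.

**Losses.** Let $\bar f_i$ be the mean prediction in bag $i$. Let $g_i$ be the probability that independent $\mathrm{Bernoulli}(f_j)$ variables, $j\in B_i$, sum to $S_i$. The PM loss and the count loss are

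$$\mathcal L_{\rm PM}=m\sum_{i=1}^n\ell(\bar f_i,\alpha_i),\qquad \mathcal L_{\rm count}=-\sum_{i=1}^n\log g_i, \tag{1}$$

where $\ell$ is the cross-entropy or the squared error $2(\bar f-\alpha)^2$. *Gradient flow* means $\dot w=-\nabla_w\mathcal L$ with $w(0)=0$. Rescaling a loss only rescales time.

**Data model.** Let $\mu_1,\dots,\mu_K\in\mathbb R^{K+d}$ be unknown orthogonal *patterns* with $\|\mu_k\|^2=\rho$. Examples are drawn i.i.d. as

$$x=y\,\mu_c+z,$$

where $(y,c)$ is uniform on $\{\pm1\}\times[K]$, and $z\sim\mathcal N(0,I_d/d)$ is independent noise in the orthogonal complement of the patterns. For $K=1$ this is a symmetric two-component mixture.

Write $w_z$ for the component of $w$ in the noise space and $\Phi$ for the standard normal distribution function. With ties broken at random, the test error is

$$\mathrm{err}(w)=\frac1K\sum_{k=1}^K\Phi\Big(-\frac{\sqrt d\,\langle w,\mu_k\rangle}{\|w_z\|}\Big). \tag{2}$$

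Our results depend on two quantities:

$$n_\star=\frac{K^2}{\rho^2d},\qquad \Gamma=\frac{N\rho}{K}.$$

The first depends only on the distribution. The second is the approximate size of the signal eigenvalues of the Gram matrix, whose noise eigenvalues are close to one when $d\gg N$.

The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve absolute constants only. The symbol $o(1)$ refers to $N\to\infty$, uniformly over the admissible parameters.

## 3 METHODOLOGY

We first decompose the gradient of the count loss. We then state the three theorems and combine them into a separation.

### 3.1 Decomposing the Gradient of the Count Loss

Fix one bag and drop its index. Define

$$F_j=\frac{\partial\log g}{\partial\theta_j},\quad v_j=f_j(1-f_j),\quad V=\sum_jv_j,\quad r=S-\sum_jf_j,\quad f^*=\frac1V\sum_jv_jf_j .$$

**Lemma 1.** *There are numbers $H_{jl}$ with $|H_{jl}|\le 2/g$ such that, for $j\ne l$,*

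$$\sum_jF_j=r,\qquad \frac{F_j}{v_j}-\frac{F_l}{v_l}=H_{jl}(f_j-f_l). \tag{3}$$

*If $V\ge C_0$ and $|r|\le V/C_0$ for a large absolute constant $C_0$, then $VH_{jl}=1+O(\eta)$ with $\eta=V^{-1/2}+r^2/V$, and*

$$F_j=\frac{v_j}{V}\Big(r+(f_j-f^*)+O\big(\eta\max_l|f_l-\tfrac12|\big)\Big). \tag{4}$$

The proof is in Appendix B.1. The term $r$ in Eq. (4) matches the proportion, as PM does. The term $f_j-f^*$ pushes predictions within a bag apart. It is initially much weaker, but it keeps acting after the proportion has been matched.

### 3.2 Theoretical Analysis

**A barrier for convex losses.** Call a loss *convex* if it is a real-valued function $\mathcal L(\theta;S_1,\dots,S_n)$ that is convex in $\theta\in\mathbb R^N$. It may depend on the counts arbitrarily and may couple different bags. Examples are EasyLLP (Busa-Fekete et al., 2023) with the logistic loss, the sample-average form of the logistic estimator of Applebaum et al. (2025), and the debiased square loss (Li et al., 2024) with linear outputs.

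**Theorem 1.** *Let $d\ge16N$ and $\rho d\ge K$, and let $\mathcal L$ be any convex loss.*

*(i) For any $\lambda>0$, the minimizer $\hat w$ of $\mathcal L+\frac\lambda2\|w\|^2$ satisfies*

$$\mathbb E\,\mathrm{err}(\hat w)\ge\frac12-2\sqrt{\frac{n+K+1}{n_\star}}-e^{-d/32}.$$

*(ii) If $\nabla_\theta\mathcal L$ is $M$-Lipschitz, then for any $t>0$ gradient flow satisfies*

$$\mathbb E\,\mathrm{err}(w(t))\ge\frac12-C\sqrt{\frac{(n+K)\log(e+Mt)}{n_\star}}-e^{-d/32}.$$

The proof is in Appendix B.2. These bounds do not involve $m$. They are the same for $n$ large bags as for $n$ labeled examples.

**Over-smoothing of proportion matching.** PM with sigmoid outputs is not convex in the logits, so it needs its own analysis. We study it and the count loss in the following regime.

**Assumption 1.** With $L=\log N$ and $\Lambda=KL^{25}$,

$$n\ge\Lambda,\qquad \Gamma\ge\Lambda,\qquad m\ge\Lambda\Gamma^2,\qquad d\ge\Lambda^3N(\sqrt N+n).$$

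The third condition follows from the fourth whenever $n\le n_\star$, because then $m\ge\Gamma^2d/N$. We have not optimized the exponent 25.

**Theorem 2.** *Under Assumption 1, with probability $1-o(1)$, gradient flow on $\mathcal L_{\rm PM}$ converges to a point $w_{\rm PM}$ that matches every proportion exactly. At this point, $f_j=\alpha_i+o(m^{-1/2})$ for all $i$ and all $j\in B_i$, and*

$$\mathrm{err}(w_{\rm PM})=\Phi\big(-(1+o(1))\sqrt{n/n_\star}\big).$$

The proof is in Appendix B.4. This is the collapse described by Ma et al. (2026a).

**Recovery of the supervised classifier.** Let $w_{\rm sup}$ be the unit vector that maximizes $\min_jy_j\langle w,x_j\rangle$. It is the limiting direction of logistic regression trained with all $N$ labels (Soudry et al., 2018).

**Theorem 3.** *Under Assumption 1, with probability $1-o(1)$, gradient flow on $\mathcal L_{\rm count}$ has the following properties.*

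*(i) For every $t\ge m$, all $N$ hidden labels are predicted correctly.*

*(ii) $w(t)/\|w(t)\|\to w_{\rm sup}$ as $t\to\infty$, and $\mathrm{err}(w_{\rm sup})\le\exp(-\Gamma d/(8N))$.*

*(iii) For each fixed $s\in\mathbb R$, at time $t=\frac{4m}{\Gamma}\big(\log\frac m\Gamma+s\big)$, every training margin satisfies $y_j\theta_j=2\operatorname{arcsinh}(e^s)+o(1)$.*

*Proof sketch (the full proof is in Appendices B.3–B.5).* The flow first matches the proportions and over-smooths as PM does. This leaves a correctly signed logit of about $2\Gamma/m$ on each pattern, which is too small to be useful when $n\ll n_\star$. The second term of Eq. (4) then amplifies the pattern directions about $\Gamma$ times faster than the noise directions. The hidden labels therefore emerge before the noise can memorize another labeling. Once all margins are large, the gradient is asymptotically that of the supervised exponential loss. □

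By part (ii), the final classifier does not depend on the bag size within the admissible range. By part (iii), the average prediction entropy stays near its maximum for a long time and then drops within a comparatively short window.

### 3.3 An Exponential Separation

**Corollary 1.** *Let $\Gamma=\Lambda$, $d=\lceil2\Lambda^3N^{3/2}\rceil$ and $\Lambda\le n=o(\sqrt N/\Lambda^5)$. Then every convex loss with any weight decay has expected test error at least $\frac12-o(1)$, and so does the limit of gradient flow on PM. The limiting direction of gradient flow on the count loss has expected test error $o(1)$.*

*Proof.* Assumption 1 holds and $n_\star=N^2/(\Gamma^2d)\asymp\sqrt N/\Lambda^5$. Apply Theorems 1–3. □

For fixed $K$, the count loss thus succeeds with $\mathrm{polylog}(N)$ bags, whereas convex losses need $N^{1/2-o(1)}$.

No learner can improve on $\Lambda$ bags by more than logarithmic factors. Indeed, flipping the signs of the patterns at random leaves the law of the instances unchanged. Expected error at most $1/4$ requires $\Omega(K)$ bits about these signs, and the counts carry at most $n\log_2(m+1)$ bits.

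## 4 CONCLUSION

In an overparameterized mixture model, proportion matching over-smooths and no convex loss repairs its accuracy. The nonconvexity of the count loss lets plain gradient flow recover the supervised classifier from a nearly minimal number of bags.

The theorems concern linear models, balanced binary labels and patterns of equal strength, and Theorem 3 needs $d\gtrsim N^{3/2}$. They do not cover deep networks or imply that the count loss wins on every distribution. Extending Theorem 3 to $d\asymp N$ and to unbalanced one-versus-rest problems remains open.

## REFERENCES

- Applebaum, Dick, Gentile, Kaplan, Koren (2025). Optimal learning from label proportions with general loss functions. arXiv:2509.15145.
- Busa-Fekete, Choi, Dick, Gentile, Muñoz Medina (2023). Easy learning from label proportions. NeurIPS.
- Busa-Fekete, Dick, Gentile, Kaplan, Koren, Stemmer (2025). Nearly optimal sample complexity for learning with label proportions. ICML.
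- Cao, Chen, Belkin, Gu (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- Chatterji, Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- El Karoui, Bean, Bickel, Lim, Yu (2013). On robust regression with high-dimensional predictors. PNAS.
- Frei, Zou, Chen, Gu (2022). Self-training converts weak learners to strong learners in mixture models. AISTATS.
- Grandvalet, Bengio (2004). Semi-supervised learning by entropy minimization. NeurIPS.
- Hájek (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist.
- Le Cam (1960). An approximation theorem for the Poisson binomial distribution. Pacific J. Math.
- Li, Chen, Javanmard, Mirrokni (2024). Optimistic rates for learning from label proportions. COLT.
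- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Ma, Wang, Li, Niu, Sugiyama (2026a). Learning from label proportions via proportional value classification. ICLR.
- Ma, Wang, Zhang, Wu, Ishida, Niu, Sugiyama (2026b). Rethinking learning from label proportions via moment matching. arXiv:2610.21262.
- Quadrianto, Smola, Caetano, Le (2009). Estimating labels from label proportions. JMLR.
- Rosenman (2019). Some new results for Poisson binomial models. arXiv:1907.09053.
- Shukla, Zeng, Ahmed, Van den Broeck (2023). A unified approach to count-based weakly-supervised learning. NeurIPS.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. JMLR.
- Yu, Choromanski, Kumar, Jebara, Chang (2014). On learning from label proportions. arXiv:1402.5902.

## A RELATED WORK

Sample complexity bounds for LLP (Busa-Fekete et al., 2023; 2025; Li et al., 2024; Applebaum et al., 2025) scale with the capacity of the hypothesis class. Their optimality is worst-case over distributions, so it is compatible with Theorem 1.

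For the count loss, Shukla et al. (2023) and Ma et al. (2026a) give efficient algorithms for computing it, and the latter bound its bag-level estimation error. Rosenman (2019) observes that the logistic version is nonconvex and studies its curvature at the true parameter. Ma et al. (2026b) match higher moments of the counts, and report benchmarks on which PM outperforms PVC. None of these works determines which labeling gradient training selects.

Our data model follows the literature on benign overfitting (Chatterji & Long, 2021; Cao et al., 2022). Amplification of a weak signal by confident predictions is known from entropy minimization and self-training (Grandvalet & Bengio, 2004; Frei et al., 2022). A method designed for the mixture could also find the patterns by spectral clustering, which lies outside Theorem 1. The content of Theorem 3 is that the count loss alone finds the weak signal, amplifies it and reaches the exact supervised solution.

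Several tools have precedents. The case $r=0$ of Eq. (4) is a form of the expansion of inclusion probabilities by Hájek (1964). A related Gaussian approximation of the gradient appears in Rosenman (2019). Theorem 1 uses a leave-predictors-out comparison in the spirit of El Karoui et al. (2013). The last stage of Theorem 3 adapts the standard smoothed-margin argument (e.g., Lyu & Li, 2020).

## B PROOF

We use two published facts.

- **Singular values** (Davidson & Szarek, 2001). For $p\le d$, the singular values of a $p\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries lie in $1\pm(\sqrt{p/d}+t)$ with probability at least $1-2e^{-dt^2/2}$.
- **Poisson approximation** (Le Cam, 1960). A sum of independent $\mathrm{Bernoulli}(e_j)$ variables is within total variation distance $\sum_je_j^2$ of the Poisson law with the same mean.

We also use $|(\log\sigma')'|\le1$ throughout. Let $Z$ be the matrix with rows $z_j$.

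### B.1 Proof of Lemma 1

Direct differentiation shows that $F_j+f_j$ is the conditional probability that the $j$-th Bernoulli variable equals one, given that the sum is $S$. Hence $\sum_jF_j=r$.

Let $A$ be the law of the sum with $j$ and $l$ removed. Then

$$g=f_jf_lA_{S-2}+(f_j+f_l-2f_jf_l)A_{S-1}+(1-f_j)(1-f_l)A_S .$$

Since $F_j/v_j=g^{-1}\partial g/\partial f_j$, Eq. (3) holds with $H_{jl}=(2A_{S-1}-A_S-A_{S-2})/g$.

To estimate $H_{jl}$, add a common shift $t_0$ to the remaining $m-2$ logits so that their Bernoulli sum has mean $S-1$. The mean must move by at most $1+|r|$, and its derivative in the shift is the variance. Thus $|t_0|\lesssim(1+|r|)/V$, and the new variance is $W=V+O(1+|r|)$.

Let $p$ be the law of the shifted sum minus $S-1$, so that $p_u\propto e^{t_0u}A_{S-1+u}$. Let $\varphi$ be its characteristic function. On $[-\pi,\pi]$, the characteristic function of a centered Bernoulli variable with variance $v$ differs from $e^{-vt^2/2}$ by $O(v|t|^3)$. Both have modulus at most $e^{-2vt^2/\pi^2}$. Telescoping gives

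$$|\varphi(t)-e^{-Wt^2/2}|\lesssim W|t|^3e^{-2Wt^2/\pi^2}.$$

Integrating against $1$, $2-2\cos t$ and $\sin t$ yields

$$p_0=\frac{1+O(W^{-1/2})}{\sqrt{2\pi W}},\qquad \frac{2p_0-p_1-p_{-1}}{p_0}=\frac{1+O(W^{-1/2})}{W},\qquad \frac{p_1-p_{-1}}{p_0}=O(W^{-1}).$$

Therefore $g/A_{S-1}=1+O(|t_0|+1/W)$, and

$$\frac{2A_{S-1}-A_S-A_{S-2}}{A_{S-1}}=\frac{2p_0-e^{-t_0}p_1-e^{t_0}p_{-1}}{p_0}=\frac{1+O(W^{-1/2})}W+O\Big(t_0^2+\frac{|t_0|}W\Big).$$

This gives $VH_{jl}=1+O(\eta)$. Multiplying the second identity of Eq. (3) by $v_l$ and summing over $l$ gives

$$VF_j/v_j-r=\sum_{l\ne j}v_lH_{jl}(f_j-f_l),$$

which proves Eq. (4). □

### B.2 Proof of Theorem 1

Outside an event of probability $2e^{-d/32}$, the singular values of $Z$ lie in $[\frac12,\frac32]$. The exceptional event contributes at most $e^{-d/32}$ to $\mathbb E[\frac12-\mathrm{err}]$. Condition on a good $Z$ and on the counts, and write $\mathbb E'$ for the conditional expectation. We compare the learner with one restricted to the noise space.

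Put $Y_i=\sum_{j\in B_i}y_j$. The conditional mean of the label vector has squared norm $\sum_iY_i^2/m$. By exchangeability within bags, its covariance is at most $2I$. For a fixed $s\in\mathbb R^N$, let $\Delta(s)=\sum_js_jy_j\mu_{c_j}$. Then

$$\mathbb E'\|\Delta(s)\|^2=\frac\rho K\Big(\mathbb E'\langle s,y\rangle^2+(K-1)\|s\|^2\Big)\le\frac{4\rho D}{K}\|Z^\top s\|^2, \tag{5}$$

where $D=\sum_iY_i^2/m+K+1$ has expectation $n+K+1$.

Next, for any $w$ and any nonzero $u$ in the noise space,

$$\frac12-\mathrm{err}(w)\le\sqrt{\frac{\rho d}K}\,\frac{\|w-u\|}{\|u\|}. \tag{6}$$

If $\|w-u\|>\|u\|/2$, this follows from $\rho d\ge K$. Otherwise $\|w_z\|\ge\|u\|/2$ and $\frac1K\sum_k|\langle w,\mu_k\rangle|\le\sqrt{\rho/K}\|w-u\|$, so it follows from Eq. (2).

**Part (i).** Let $u$ minimize the regularized objective over the noise space. Then $\lambda u=-Z^\top s$ for some $s\in\partial_\theta\mathcal L(Zu)$. Both $u$ and $s$ are determined by $Z$ and the counts.

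The vector $\Delta(s)$ is a subgradient of the unrestricted objective at $u$. Strong convexity gives $\|\hat w-u\|\le\|\Delta(s)\|/\lambda$, and Eq. (5) then gives

$$\mathbb E'\|\hat w-u\|\le2\sqrt{\rho D/K}\,\|u\|.$$

If $u=0$, then $\hat w=0$ and its error is $\frac12$. Otherwise apply Eq. (6). Averaging over the counts with Jensen's inequality proves (i).

**Part (ii).** Let $u(t)$ be the gradient flow of $J(u)=\mathcal L(Zu)$ in the noise space. Thus $\dot u=-Z^\top s(t)$ with $s(t)=\nabla_\theta\mathcal L(Zu(t))$. Monotonicity of the unrestricted gradient gives $\frac{d}{dt}\|w-u\|\le\|\Delta(s(t))\|$. By Eq. (5),

$$\mathbb E'\|w(t)-u(t)\|\le2\sqrt{\rho D/K}\int_0^t\|\dot u(t')\|\,dt'.$$

It remains to bound this path length. Convexity gives $\frac{d}{dt'}\frac12\|u(t')-u(t)\|^2\le J(u(t))-J(u(t'))$. Hence

$$\int_0^tt'\|\dot u(t')\|^2dt'=\int_0^t\big(J(u(t'))-J(u(t))\big)dt'\le\tfrac12\|u(t)\|^2 .$$

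On $[0,\min(t,1/M)]$, the speed $\|\dot u\|$ varies by at most a constant factor, so this part of the path has length $O(\|u(t)\|)$. By the Cauchy–Schwarz inequality, the rest has length at most $\sqrt{\log(e+Mt)}\,\|u(t)\|$. We conclude as in part (i). □

### B.3 Preparations for Theorems 2 and 3

Assume Assumption 1 and let $N$ be large. With $\omega=4\sqrt{KL/m}$, we have

$$\Gamma\omega\le4L^{-12},\qquad \omega\le1/\Gamma\le1/\Lambda,\qquad m\omega^2=16KL. \tag{7}$$

A *cell* consists of all instances with a given bag, label and pattern. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on cells. Set

$$Q=I-P,\qquad E=ZZ^\top-I,\qquad Y_{ik}=\sum_{j\in B_i,\,c_j=k}y_j .$$

**Lemma 2.** *The following hold with probability $1-o(1)$.*

*(a) Every cell has size $\frac m{2K}(1\pm\omega)$. In particular, $|Y_{ik}|\le\omega m/K$ and $|Y_i|\le\omega m$.*

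*(b) $\frac KN\sum_iY_{ik}Y_i=1+O(L^{-3})$ for all $k$. In particular, $\sum_iY_i^2=(1+o(1))N$.*

*(c) $\|E\|\lesssim\sqrt{N/d}$, $\|PEP\|\lesssim\sqrt{nK/d}$, and $\|EPu\|_\infty\lesssim\|u\|_\infty/\Lambda$ for all $u$.*

*Proof.* (a) By the Chernoff bound, each of the $2nK\le N$ cells fails with probability at most $2N^{-8/3}$.

(b) For fixed $k$, the products $Y_{ik}Y_i$ are i.i.d., have mean $m/K$, and are bounded by $m^2$. They exceed $16mL/\sqrt K$ in absolute value with probability $O(N^{-8/3})$. Truncation at this level shifts the mean by $O(N^{-2/3})$. Hoeffding's inequality then gives relative error $O(\sqrt{KL^3/n})$ for all $k$ simultaneously.

(c) Condition on the cells. The compression of $E$ to a fixed $p$-dimensional subspace has norm $O(\sqrt{p/d})$ with probability at least $1-2e^{-p/2}$. Apply this to $\mathbb R^N$, and to the span of the range of $P$ and each coordinate vector in turn. This gives the first two bounds. It also shows that every row of $EP$ has norm $O(\sqrt{nK/d})$, which gives the third because $NnK/d\le\Lambda^{-2}$. □

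We work on this event from now on. For either loss in Eq. (1), put

$$F=-\nabla_\theta\mathcal L,\qquad h(t)=\int_0^tF,\qquad \zeta(t)=\omega+\int_0^t\|F\|_\infty,\qquad [u]_k=\frac KN\sum_{j:\,c_j=k}y_ju_j .$$

Then $w=\sum_jh_jx_j$, and

$$a_k:=\langle w,\mu_k\rangle=\Gamma[h]_k,\qquad \theta_j=y_ja_{c_j}+\xi_j,\qquad \xi=h+Eh. \tag{8}$$

We write $r_i$, $V_i$ and $f_i^*$ for the quantities of Section 3.1 in bag $i$, and set $R=\max_i|r_i|$.

**Lemma 3.** *Suppose that on $[0,T]$ we have $\zeta\le1$ and, for all $j,l$ in a common cell,*

$$|F_j-F_l|\lesssim(\|F\|_\infty+\kappa)\,|\theta_j-\theta_l|, \tag{9}$$

*where $\kappa(t)\ge0$ and $\int_0^T\kappa\le1$. Then on $[0,T]$,*

$$\|EF\|_\infty\lesssim\frac{\|F\|_\infty+\kappa\zeta}\Lambda,\qquad \|Eh\|_\infty\lesssim\frac\zeta\Lambda,\qquad |[Eh]_k|\lesssim\omega\zeta .$$

*In particular, $\|\xi\|_\infty\le(1+o(1))\zeta$.*

*Proof.* Summing the square of Eq. (9) over pairs in each cell gives $\|QF\|\lesssim(\|F\|_\infty+\kappa)\|Q\theta\|$. Since $Q\dot\theta=QF+QEF$, Grönwall's inequality gives $\|Q\theta\|\lesssim\|E\|\sqrt N\zeta$. Hence

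$$\|QF\|\lesssim(\|F\|_\infty+\kappa)\|E\|\sqrt N\zeta,\qquad \|Qh\|\lesssim\|E\|\sqrt N\zeta .$$

The first claim follows from $\|EF\|_\infty\le\|EPF\|_\infty+\|E\|\|QF\|$ and $\|E\|^2\sqrt N\lesssim\Lambda^{-3}$. The second follows by integration.

The vector $(y_j\mathbb I\{c_j=k\})_j$ is constant on cells and has norm $O(\sqrt{N/K})$. Therefore

$$|[Eh]_k|\lesssim\sqrt{K/N}\,\big(\|PEP\|\sqrt N\zeta+\|E\|\|Qh\|\big)\lesssim\zeta\sqrt{K/N}\le\omega\zeta .\qquad\square$$

We record how to check Eq. (9) when $|\theta_j-\theta_l|\le1$. For PM, $F_j/v_j$ is constant on a bag, so Eq. (9) holds with $\kappa=0$. For the count loss, Eq. (3) gives $F_j-F_l=(1-v_l/v_j)F_j+v_lH_{jl}(f_j-f_l)$, and so

$$|F_j-F_l|\lesssim\big(|F_j|+v_j^2|H_{jl}|\big)|\theta_j-\theta_l|. \tag{10}$$

If the second part of Lemma 1 applies and $v_j\asymp V_i/m$, then $v_j^2|H_{jl}|\lesssim1/m+(r_i/m)^2\le1/m+\|F\|_\infty$. In that case Eq. (9) holds with $\kappa=1/m$.

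Each stage below starts from *working bounds* that hold strictly at its initial time. We assume them up to some time and derive strictly stronger bounds. By continuity, they then hold throughout the stage. Differential inequalities for maxima hold almost everywhere.

### B.4 Proof of Theorem 2

**Stage 1: matching the proportions.** We treat both losses together. For PM, set $\iota=0$ and $t_1=\infty$. For the count loss, set $\iota=1$ and $t_1=8L$. The working bounds up to time $t_1$ are $\|\theta\|_\infty\le\beta$ and $\zeta\le\beta$, where $\beta=L\omega$.

They imply $v_j=\frac14(1+O(\beta^2))$ and

$$r_i=\frac{Y_i}2-\frac14\sum_{j\in B_i}\theta_j+O(m\beta^3)=O(m\beta). \tag{11}$$

For PM, $F_j$ equals $r_i/m$ times either $v_j/(\bar f_i(1-\bar f_i))$ or $4v_j$. For the count loss, Eq. (4) applies with $\eta\beta\lesssim\beta+\beta^2|r_i|$. In both cases,

$$F_j=\frac{r_i}m\big(1+O(\beta^2)\big)+O\Big(\frac{\iota\beta}m\Big)\qquad(j\in B_i), \tag{12}$$

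and Lemma 3 applies with $\kappa=\iota/m$.

By Eq. (8),

$$\dot r_i=-\sum_{j\in B_i}v_j\big(F_j+(EF)_j+y_j\dot a_{c_j}\big).$$

We have $|\dot a_k|\le2\Gamma\|F\|_\infty$, and Lemma 2(a) gives $|\sum_{j\in B_i,c_j=k}y_jv_j|\lesssim m\omega/K$. Since $\Gamma\omega=o(1)$, it follows that $\dot r_i=-r_i/4+o(R)+O(\iota\beta)$. Thus

$$R(t)\le m\omega e^{-t/8}+O(\iota\beta). \tag{13}$$

Let $\bar h_i$ be the mean of $h$ over $B_i$. Integrating Eq. (12) gives $\zeta\lesssim\omega$ and $h_j=\bar h_i+O(\beta^3)$. Consequently,

$$a_k=\frac{\Gamma K}N\sum_iY_{ik}\bar h_i+O(\Gamma\beta^3)=O(\Gamma\omega^2)=o(\omega). \tag{14}$$

Hence $\|\theta\|_\infty\lesssim\omega$. This improves both working bounds, and the estimates above now hold with $\beta=O(\omega)$.

At time $t_1$ we have $R\lesssim\omega$. The mean logit in bag $i$ is $\bar h_i+O(\omega/\Lambda)$, by Eq. (8) and Lemma 3. Substituting in Eq. (11), and then using Eq. (14), Lemma 2(b) and Eq. (7), we obtain

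$$h_j(t_1)=\frac{2Y_i}m+O\Big(\frac\omega\Lambda\Big),\qquad a_k(t_1)=\frac{2\Gamma}m\big(1+O(L^{-3})\big). \tag{15}$$

**Conclusion for PM.** By Eqs. (12) and (13), $F$ is integrable and $R\to0$. The flow therefore converges to a point that matches all proportions, and Eq. (15) holds at that point.

Both $\omega/\Lambda$ and $\Gamma/m$ are $o(m^{-1/2})$. Thus $f_j=\frac12+\frac{Y_i}{2m}+o(m^{-1/2})=\alpha_i+o(m^{-1/2})$.

Finally, Lemma 2 gives $\|w_z\|^2=h^\top(I+E)h=(4+o(1))n$. So $\sqrt d\,a_k/\|w_z\|=(1+o(1))\sqrt{n/n_\star}$ for every $k$, and Eq. (2) completes the proof. □

### B.5 Proof of Theorem 3

We continue the count-loss flow from $t_1=8L$. Define $\tau(u)=\sigma(u)-\frac12$, and abbreviate

$$a=a_1,\qquad \tau=\tau(a),\qquad v=\sigma'(a),\qquad b=\tau+\zeta .$$

Let $e_j=\sigma(-y_j\theta_j)$ be the probability that the model assigns to the wrong label of instance $j$. Then $r_i=\sum_{j\in B_i}y_je_j$.

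**Stage 2: amplifying the signal.** This stage ends at the first time $t_2$ with $mv=L^8$, so $a\le L$ throughout. The working bounds are

$$a\ge\frac\Gamma m,\quad t\le m,\quad |a_k-a|\le\frac{\tau}{L^2},\quad \|\xi\|_\infty\le2\zeta,\quad \zeta\le L\Big(\omega+\frac a\Gamma\Big),\quad R\le L^2b .$$

*Consequences of the working bounds.* We have $a\lesssim L\tau$ and $\omega^2\lesssim\tau KL/\Gamma$. Therefore $\zeta\lesssim L^2/\Gamma$ and

$$b\zeta\lesssim\tau KL^3/\Gamma\le L^{-22}\tau. \tag{16}$$

Set $\bar V=\frac mK\sum_k\sigma'(a_k)=mv(1+O(L^{-2}))$. Then

$$v_j=\sigma'(a_{c_j})(1+O(\zeta)),\qquad V_i=\bar V(1+O(\zeta)),\qquad |f_j-\tfrac12|\lesssim b .$$

Lemma 1 applies with $\eta\lesssim\bar V^{-1/2}\lesssim L^{-4}$. Lemma 3 applies with $\kappa=1/m$ and improves the bound on $\xi$.

Moreover, $\eta b\lesssim L^{-4}\tau$. For $a\ge1$, this holds because $b\lesssim\tau$. For $a\le1$, we have $\eta\lesssim\omega\le\zeta$ and can use Eq. (16).

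*Growth of the signal.* Put $\tilde r_i=r_i+\frac12-f_i^*=O(L^2b)$. For $j\in B_i$ with $c_j=k$, Eqs. (4) and (16) give

$$y_jF_j=\frac{\sigma'(a_k)}{\bar V}\Big(\tau(a_k)+\sigma'(a_k)y_j\xi_j+y_j\tilde r_i+O(L^{-4}\tau)\Big).$$

Sum this over the instances of pattern $k$ and multiply by $K/N$. The terms $y_j\tilde r_i$ contribute $O(\omega L^2b)$ inside the parentheses, by Lemma 2(a). For the noise terms, Eq. (8) and Lemma 3 give $[\xi]_k=a_k/\Gamma+O(\omega\zeta)$, and $\sigma'(a_k)a_k\le\tau(a_k)$. By Eq. (16), both contributions are $O(L^{-4}\tau)$. Hence

$$\dot a_k=\frac{\Gamma\sigma'(a_k)\tau(a_k)}{\bar V}\big(1+O(L^{-4})\big)=\frac{\Gamma\tau}m\big(1+O(L^{-2})\big). \tag{17}$$

In particular, $a$ increases and $\frac d{dt}\log\sinh(a/2)=\frac\Gamma{4m}(1+O(L^{-2}))$. With Eq. (15), this gives $t\lesssim mL/\Gamma$ and

$$\sinh\big(a(t)/2\big)=(1+o(1))\,\frac\Gamma m\,e^{\Gamma t/(4m)}. \tag{18}$$

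This improves the bounds on $a$ and $t$.

*Synchronization of the patterns.* Let $\Psi$ be an antiderivative of $u\mapsto1/(\sigma'(u)\tau(u))$ on $(0,\infty)$. By the first equality of Eq. (17), the increments $\Psi(a_k(t))-\Psi(a_k(t_1))$ agree up to factors $1+O(L^{-4})$. Each increment is $O(L+e^a)=O(L/v)$. By Eq. (15), the initial values differ by $O(L^{-3})$.

Therefore $|\Psi(a_k)-\Psi(a)|\lesssim L^{-3}/v$. Between $a$ and $a_k$ we have $\Psi'\asymp1/(v\tau)$, so $|a_k-a|\lesssim L^{-3}\tau$. This improves the third working bound.

*Control of the residuals and the noise.* Normalize the residuals as $u_i=r_i/\sigma(-a)$, and let $U=\max_i|u_i|$. Differentiation gives

$$\sigma(-a)\dot u_i=-\sum_{j\in B_i}v_j\dot\xi_j+\sum_{j\in B_i}y_je_j\big(\sigma(a)\dot a-(1-e_j)\dot a_{c_j}\big). \tag{19}$$

By Eq. (4), $F_j=(1+o(1))r_i/m+O(b/m)$. Together with Lemma 3, this shows that $\sum_{j\in B_i}v_j\dot\xi_j=v\,(r_i+o(R)+O(b))$.

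In the second sum of Eq. (19), the factor in parentheses equals

$$\big(\sigma(a)\dot a-\sigma(a_k)\dot a_k\big)+O(\dot a\zeta e^{-a}),\qquad k=c_j .$$

Its first part depends only on $k$ and is $O(L^{-2}\dot a)$ by Eq. (17). Also, $|\sum_{j\in B_i,c_j=k}y_je_j|\lesssim m\sigma(-a)\zeta/K$ by Lemma 2(a). Since $v=\sigma(a)\sigma(-a)$ and $\sigma(a)\ge\frac12$, we obtain

$$\dot U\le-\frac R4+C\Big(b+m\dot a\,\zeta\,(e^{-a}+L^{-2})\Big),\qquad \dot\zeta\le\frac{C(R+b)}m. \tag{20}$$

The terms in $R$ cancel in the derivative of $X=\zeta+4CU/m$. Using $\tau/m\lesssim\dot a/\Gamma$, we get

$$\dot X\lesssim\frac{\dot a}\Gamma+\Big(\frac1m+\dot a\,(e^{-a}+L^{-2})\Big)X .$$

The coefficient of $X$ has integral at most 3, and $X(t_1)\lesssim\omega$. Grönwall's inequality gives $\zeta\lesssim\omega+a/\Gamma$, which improves the bound on $\zeta$.

It follows that $m\dot a\zeta\lesssim L\tau$. Since $R=\sigma(-a)U$ and $a$ increases, Eq. (20) gives $\dot R\le\sigma(-a)(-R/4+O(Lb))$. The function $b$ is nondecreasing and $R(t_1)\lesssim\omega\le b$. Hence $R\lesssim Lb$, which improves the last working bound.

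Thus the stage reaches $t_2<m$, and $y_j\theta_j=a+o(1)$ for all $j$ throughout it. Eq. (18) now proves part (iii).

**Stage 3: the Poisson regime.** This stage ends at the first time $t_3$ with $a=3L$. The working bounds are

$$a\ge a(t_2)-1,\qquad |a_k-a|\le1,\qquad \|\xi\|_\infty\le2\zeta,\qquad \zeta\le L^2/\Gamma .$$

They imply $e^{-a}\lesssim L^8/m\le\omega$. Hence both $e_j$ and $v_j$ equal $e^{-a_{c_j}}(1+O(\zeta))$. Put $\nu=\frac m{2K}\sum_ke^{-a_k}\lesssim L^8$.

Under the model, instance $j$ is mislabeled independently with probability $e_j$. A bag has the correct count exactly when equally many positives and negatives are mislabeled. Remove an instance $j$ from its bag, and let $A$ be the law of the difference between these two numbers.

The two numbers are independent and have means $\nu(1+O(\zeta))$. Let $p$ be the law of the difference of two independent $\mathrm{Poisson}(\nu)$ variables. By Poisson approximation, the total variation distance between $A$ and $p$ is $O(\nu\zeta+\nu^2/m)=O(L^{-15})$.

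The characteristic function of $p$ is $e^{-2\nu(1-\cos t)}$. Fourier inversion gives

$$p_0\asymp(1+\nu)^{-1/2},\qquad p_0-p_{\pm1}\asymp(1+\nu)^{-3/2}\gtrsim L^{-12}.$$

We have $g_i=(1-e_j)A_0+e_jA_{\pm1}$, with the sign determined by $y_j$. Therefore

$$y_jF_j=\frac{v_j(A_0-A_{\pm1})}{g_i}=(1+o(1))\,\chi\,e^{-a_{c_j}},\qquad \chi:=1-\frac{p_1}{p_0}\gtrsim L^{-8}.$$

It follows that $\frac d{dt}e^{a_k}=(1+o(1))\Gamma\chi$ for all $k$. So $a$ increases and $a_k=a+o(1)$. Also $\|F\|_\infty\lesssim\dot a/\Gamma$, which gives $\zeta\lesssim L/\Gamma$.

Finally, $|H_{jl}|\le2/g_i\lesssim L^4$, so $v_j^2|H_{jl}|\lesssim e^{-a}L^{12}/m\lesssim\|F\|_\infty$. By Eq. (10), Lemma 3 continues to apply with $\kappa=0$ after $t_2$, and it improves the bound on $\xi$.

All working bounds are improved, and $t_3$ is finite because $\chi\gtrsim L^{-8}$. Every margin is positive throughout this stage.

**Stage 4: convergence to the supervised classifier.** Let $J(w)=\sum_je^{-y_j\theta_j}$, so that $J\lesssim N^{-2}$ at time $t_3$. The working bound is $J\le1/N$.

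The quantity $y_jF_j$ equals $e_j$ minus the conditional probability that $j$ is mislabeled given the correct count. That event requires a second mislabeled instance, so its conditional probability is at most $e_jJ/(1-J)$. Thus $y_jF_j=e^{-y_j\theta_j}(1+O(J))$. Since $\|x_j\|\le2$,

$$\|\dot w+\nabla J\|\lesssim J^2 .$$

Let $\gamma=\min_jy_j\langle w_{\rm sup},x_j\rangle$. Testing the direction $\sum_k\mu_k$ shows that $\gamma\ge\sqrt{\Gamma/N}$. Taking the inner product with $w_{\rm sup}$ shows that $\|\nabla J\|\ge\gamma J$. Hence $\dot w$ equals $-\nabla J$ up to relative error $O(\sqrt NJ)$, and

$$\dot J\le-\tfrac12\gamma^2J^2,\qquad \frac d{dt}\log\frac1J\ge\big(1-O(\sqrt NJ)\big)\,\gamma\,\|\dot w\| .$$

By the first inequality, $J$ decreases to zero. All margins therefore stay positive, which proves part (i), and $\|w\|\to\infty$.

Since $\min_jy_j\theta_j\ge\log(1/J)$, integrating the second inequality gives

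$$\liminf_{t\to\infty}\ \min_j\frac{y_j\theta_j}{\|w\|}\ge\gamma .$$

The max-margin direction is unique, so $w/\|w\|\to w_{\rm sup}$.

**Test error.** Let $w=w_{\rm sup}/\gamma$. It has all margins at least one, and $\|w\|^2\le N/\Gamma$. Averaging the margins over the $N_k\asymp N/K$ instances of pattern $k$ gives

$$\langle w,\mu_k\rangle\ge1-\frac{\|Z\|\,\|w\|}{\sqrt{N_k}}\ge1-O\big(\sqrt{K/\Gamma}\big)\ge\frac12 .$$

By Eq. (2), $\mathrm{err}(w_{\rm sup})\le\Phi\big(-\frac12\sqrt{\Gamma d/N}\big)\le\exp(-\Gamma d/(8N))$. This proves part (ii). □
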